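\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tb}{\widetilde\beta}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\title{Efficiency Bounds on Every Design for Inference in Sparse Linear and Logistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how short a confidence interval for a contrast $a^T\beta$ can be when the $n\times p$ design is given and $\beta$ is only known to be $s$-sparse, with $s\to\infty$ and $s\le n$.
We treat Gaussian linear models and canonical generalized linear models with bounded responses, covariates and linear predictors.
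The answer is governed by a penalized Cram\'er--Rao bound $V(t)$, obtained by adding $\|\delta\|_1^2/t^2$ to the Fisher information in each direction $\delta$.
On every design with normalized columns, no honest equal-tailed interval is asymptotically uniformly shorter than the Wald interval with variance $V(cs/\sqrt{\log s})/n$; for bounded responses we assume $s\le\sqrt n$ here.
Under a compatibility condition, and $s^{3/2}\log(np)=o(\sqrt n)$ for bounded responses, a debiased lasso gives an honest Wald interval with variance $V(t)/n$ for $t$ of slightly larger order than $s\sqrt{\log(np)}$.
It is therefore optimal on each such design up to logarithmic factors, and with the exact constant when the two values of $V$ are asymptotically equal.
Neither logarithm can be improved in general.
We deduce that no wide design escapes the square-root sparsity barrier: all but $2n$ coefficients require intervals of length at least of order $s/(n\sqrt{\log s})$, provided $s\log^3n=o(n)$ for bounded responses.
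\end{abstract}

\section{Introduction}
\label{s:intro}

An investigator who relates a disease to many genetic markers works with one design matrix, whose correlations are fixed by the study.
Several methods will produce a confidence interval for a marker's effect, and their standard errors can differ considerably.
The desparsified lasso \citep{zhang2014,vdg2014,jm2014} uses an approximate inverse of the Hessian.
Since that inverse is rarely sparse in a generalized linear model (GLM), \citet{xia2023} invert the Hessian exactly when the dimension is low.
\citet{vazquez2023} carry this refined debiased lasso to $p\gg n$ by first selecting a model on a separate subsample.
They require all nonzero coefficients to be large, and in return their variance involves only the selected covariates.

This leaves two questions.
If the signal strength condition is dropped, what is the shortest valid interval on the design at hand?
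And could a sufficiently good design take the place of that condition?
Three lines of work bear on these questions.

Firstly, Cram\'er--Rao arguments show that the debiased lasso is efficient when the relevant column of the inverse information is sparse \citep{vdg2014,jankova2018}.
Otherwise the least favorable direction leaves the sparse model.
For Gaussian random designs, \citet{vdg2019} showed that the variance can then be reduced, established efficiency for special covariance matrices, and raised the problem of treating all of them.

Secondly, \citet{cai2017} obtained the minimax length $n^{-1/2}+s\log(p)/n$ for one coefficient when $s\le p^{\gamma}$, $\gamma<1/2$.
See \citet{cai2023} for binary outcomes and \citet{xie2026} for general contrasts.
These rates are worst cases over a class of design distributions, so they do not determine the difficulty of a given matrix.
With a Gaussian design of known covariance, root-$n$ inference is possible for $s$ far above $\sqrt n$, on average over the design \citep{jm2018,bellec2022}.

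Lastly, for linear models with a convex parameter space there is a sharp theory on each fixed design \citep{donoho1994}, which \citet{armstrong2020} developed for $\ell_1$ balls and other norm constraints.
Sparse vectors do not form a convex set, and this theory can fail for them \citep{cai2004}.

We show that the convex theory nevertheless describes the sparse problem, once the $\ell_1$ radius is chosen correctly.
Our contributions have three parts.

For the lower bound, we prove that any perturbation $\delta$ of the coefficients with $\|\delta\|_1\le s/(48\sqrt{n\log s})$, however dense, obstructs inference just as if it belonged to the sparse model (Theorem \ref{thm-test}).
No eigenvalue or incoherence condition is needed.
Approximating $\delta$ by one sparse vector with Maurey's method \citep{pisier1981} would only allow $\|\delta\|_1$ of order $\sqrt{s/n}$.
We instead simulate a drift along $\delta$ by changing the intensities of a Poisson process of small jumps.
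The construction uses moment matching \citep{lepski1999}, and is related to the characteristic function matching of \citet{caijin2010} and \citet{kotekal2025}.
Those arguments concern independent coordinates.
Ours differentiates the power function of a test along a path of priors, which allows arbitrary correlations and non-Gaussian responses.

For the upper bound, we show that a debiased lasso attains the same bound with a logarithmically larger radius, under a compatibility condition and, for GLMs, a sparsity rate (Theorems \ref{thm-dl} and \ref{thm-length}).
In linear models this half is essentially known \citep{zhang2014,jm2014,athey2018}.
In GLMs the debiasing direction depends on the responses, and we control this dependence without splitting the sample or assuming a sparse inverse Hessian.
A by-product is that the single split estimator of \citet{vazquez2023} remains asymptotically normal for selected models whose size is a small constant fraction of the sample size (Corollary \ref{cor-split}).

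For wide designs, we answer the second question in the negative (Theorem \ref{thm-barrier}).
Whatever the matrix, root-$n$ intervals for $2n$ or more coefficients require $s=O(\sqrt{n\log n})$.
Quadratic sample size requirements are known in sup-norm sparse recovery when the signal is only approximately sparse \citep{nelson2014} or the noise may depend on the design \citep{chen2026}.
Here the signal is exactly sparse and the responses follow the usual model.

All lower bounds concern coverage conditional on the design, so they do not contradict the known-covariance results above.
We assume known dispersion and do not treat unbounded non-Gaussian responses.
Our two bounds do not coincide on every design, and Section \ref{s:logs} shows that no choice of radius depending only on $(s,n,p)$ can improve the order of either one in general.

\section{Methods}
\label{s:method}

We first define the model and the efficiency bound, and then the estimator associated with the bound.

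\subsection{Notation}

Let $X$ be a fixed $n\times p$ matrix with rows $x_i^T$ and columns $X_j$.
The responses $y_i$ are independent with densities $\exp\{y\,x_i^T\beta-A(x_i^T\beta)\}$ with respect to a fixed measure.
We consider two cases:
\begin{itemize}
\item[(G)] $y_i\sim N(x_i^T\beta,1)$, and $\|X_j\|_2\le\sqrt n$ for all $j$;
\item[(B)] the measure is finite, nondegenerate and supported in $[0,1]$, as in logistic regression, and $|x_{ij}|\le1$ for all $i,j$.
\end{itemize}
Write $P_n\rho_\beta=n^{-1}\sum_i\{A(x_i^T\beta)-y_ix_i^T\beta\}$, with gradient $P_n\dot\rho_\beta$ and Hessian $\Sigma_\beta=X^TW_\beta X/n$, where $W_\beta=\mathrm{diag}\{A''(x_i^T\beta)\}$.

The parameter space $\cB(s)$ consists of all $\beta$ with $\|\beta\|_0\le s$.
In case (B) we also require $\|X\beta\|_\infty\le M$ for a fixed $M\ge1$.
The target is $a^T\beta$ for an arbitrary $a\ne0$.
We put $\ell=\log(np)$ and let $e_j$ be the $j$th coordinate vector.
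The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.
We fix $\alpha\in(0,1)$ and abbreviate $z=z_{\alpha/2}$.
Limits are taken as $n\to\infty$, and $p,s,X,a$ and $\beta$ may all change with $n$.
The constants $c,C>0$ do not depend on $n$.

\subsection{Honest intervals and a penalized information bound}

A sequence of intervals $I=[\widehat L,\widehat U]$, with length $|I|$, is \emph{honest} if
\[
\limsup_n\sup_{\beta\in\cB(s)}P_\beta(\widehat L>a^T\beta)\le\alpha/2,\qquad
\limsup_n\sup_{\beta\in\cB(s)}P_\beta(\widehat U<a^T\beta)\le\alpha/2 .
\]
Intervals and tests may be randomized and may use $X$ and $s$ in any way.
For $\alpha<1/2$, an interval with uniform coverage $1-\alpha$ and unequal tails is honest with $2\alpha$ in place of $\alpha$.

For $t>0$ define
\begin{equation}\label{V}
V_\beta(t)=\max_{\delta\ne0}\frac{(a^T\delta)^2}{\delta^T\Sigma_\beta\delta+\|\delta\|_1^2/t^2}
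=\max_{m}\left\{2a^Tm-m^T\Sigma_\beta m-\|m\|_1^2/t^2\right\}.
\end{equation}
The two expressions agree by optimizing over the scale of $m$, and the second is a convex optimization problem.
If $X$ has full column rank we also allow $t=\infty$, which gives the classical bound $a^T\Sigma_\beta^{-1}a$.
Let $m_\beta$ be a maximizer in the second expression.
Its optimality condition says that $2(a-\Sigma_\beta m_\beta)$ is a subgradient of $\|\cdot\|_1^2/t^2$ at $m_\beta$.
Consequently
\begin{equation}\label{kkt}
V_\beta(t)=a^Tm_\beta=m_\beta^T\Sigma_\beta m_\beta+\frac{\|m_\beta\|_1^2}{t^2},\qquad
\|a-\Sigma_\beta m_\beta\|_\infty=\frac{\|m_\beta\|_1}{t^2}\le\frac{\sqrt{V_\beta(t)}}{t}.
\end{equation}

\subsection{The initial lasso estimator}
\label{s:lasso}

Let $\widehat\beta=\argmin_b\,P_n\rho_b+\lambda\|b\|_1$ with $\lambda=4\sqrt{\ell/n}$.
To ensure a sparse initial value, keep the $s$ entries of $\widehat\beta$ that are largest in absolute value, and replace the remaining part $g$ by a vector $g'$ with
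\begin{equation}\label{maurey}
\|g'\|_0\le s,\qquad \|g'\|_1\le\|g\|_1,\qquad \|X(g'-g)\|_2^2\le n\|g\|_1^2/s .
\end{equation}
Call the result $\tb$.
Maurey's argument provides $g'$.
Average $s$ independent copies of $\|g\|_1\mathrm{sign}(g_J)e_J$, where $P(J=j)=|g_j|/\|g\|_1$.
The last bound in \eqref{maurey} then holds in expectation, and it holds surely if the copies are fixed one at a time to minimize the conditional expectation.

\subsection{The debiased lasso estimator}

Given $t$, compute $m_{\tb}$ from \eqref{V} and set
\begin{equation}\label{dl}
\widehat\theta_t=a^T\tb-m_{\tb}^TP_n\dot\rho_{\tb},\qquad
I_t=\widehat\theta_t\pm z\sqrt{V_{\tb}(t)/n}.
\end{equation}
All steps use the same observations.
At $t=\infty$ this is the refined debiased lasso of \citet{xia2023}, started from $\tb$.
In case (G), problem \eqref{V} is dual to a balancing problem of the type used by \citet{athey2018}.

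\section{Theoretical Results}
\label{s:theory}

We use the following assumptions:
\begin{enumerate}
\item\label{a-model} Case (G) or case (B) holds.
\item\label{a-comp} There is a constant $\phi_0>0$ such that $\|X\Delta\|_2^2/n\ge\phi_0^2\|\Delta\|_1^2/s$ whenever $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$ for some set $S$ with $|S|\le s$.
\item\label{a-rate} In case (B), $s^{3/2}\ell=o(\sqrt n)$.
\end{enumerate}
Assumption \ref{a-comp} is the usual compatibility condition for the lasso.
Assumption \ref{a-rate} is the rate used by \citet{vazquez2023}, with $\ell$ in place of $\log s$.
The lower bounds use neither of these two.
Proofs of the four theorems are in \ref{app1} through \ref{app4}.

In the first theorem, $S$ is any set of unrestricted coefficients, possibly empty.
It may be a model selected on another subsample, in which case $s$ bounds the number of additional signals left outside it.

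\begin{theorem}\label{thm-test}
(Dense directions in a sparse model.)
Suppose Assumption \ref{a-model} holds and $3\le s\le n$.
Let $\beta^0,\delta\in\R^p$ and $S\subseteq\{1,\dots,p\}$ satisfy
\begin{equation}\label{radius}
\|\delta_{S^c}\|_1\le\frac{s}{48\sqrt{n\log s}} .
\end{equation}
Put $\eta=0$ in case (G) and $\eta=\|X\delta\|_\infty+2\sqrt{s\log^3(n)/n}$ in case (B).
Let $\cH$ be the set of $h$ with $\|h_{S^c}\|_0\le s$ and, in case (B), $\|Xh\|_\infty\le\eta$.
Suppose that $\alpha_0,\alpha_1\in(0,1)$ and a test $\psi$ satisfy, for all $h\in\cH$,
\[
E_{\beta^0+h}\psi\le\alpha_0\ \text{ if }a^Th=0,\qquad
E_{\beta^0+h}\psi\ge1-\alpha_1\ \text{ if }a^Th=a^T\delta .
\]
Then, with $C$ depending only on $\alpha_0$ and $\alpha_1$,
\[
\left(n\,\delta^T\Sigma_{\beta^0}\delta\right)^{1/2}\ge z_{\alpha_0}+z_{\alpha_1}-C(1/s+\eta).
\]
\end{theorem}

Apart from the last term, this is the Gaussian Neyman--Pearson bound for testing $\beta^0$ against $\beta^0+\delta$, although $\delta$ may have far more than $s$ nonzero entries.

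For the next theorem, put $\kappa_\beta=\|Xm_\beta\|_\infty/\sqrt{nV_\beta(t)}$.
It measures the largest weight that the estimator gives to one observation.

\begin{theorem}\label{thm-dl}
(Validity of the debiased lasso.)
Suppose Assumptions \ref{a-model} and \ref{a-comp} hold, $t/(s\sqrt\ell)\to\infty$, and $\beta\in\cB(s)$ is any sequence.
In case (B) suppose also that
\begin{equation}\label{cond}
s\sqrt{\ell/n}+\kappa_\beta+s\ell\min\{\kappa_\beta,\sqrt{s/n}\}\to0 .
\end{equation}
Then $V_{\tb}(t)/V_\beta(t)\to1$ in probability, and $I_t$ misses $a^T\beta$ on each side with probability at most $\alpha/2+o(1)$.
If $t=\infty$, then $\sqrt n(\widehat\theta_t-a^T\beta)/V_{\tb}(t)^{1/2}\to N(0,1)$ in distribution.
Condition \eqref{cond} holds for every sequence $\beta\in\cB(s)$ if Assumption \ref{a-rate} holds and $t=o(\sqrt n)$.
\end{theorem}

\begin{theorem}\label{thm-length}
(The shortest honest interval on a given design.)
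Let $s\to\infty$ with $s\le n$, and put $t_-=s/(300z\sqrt{\log s})$.
\begin{enumerate}
\item[(a)] Suppose Assumption \ref{a-model} holds and $\|\beta^0\|_0\le s/2$.
In case (B) suppose also that $s\le\sqrt n$ and $\|X\beta^0\|_\infty\le M-1$.
For every honest $I$ and every $\varepsilon\in(0,1)$ there is a sequence $\beta\in\cB(s)$, with $V_\beta(t)/V_{\beta^0}(t)\to1$ uniformly in $t$, such that
\[
\liminf_n P_\beta\left\{|I|\ge(1-\varepsilon)\,2z\sqrt{V_{\beta^0}(t_-)/n}\right\}\ge\Phi\{(2\varepsilon-1)z\}-\alpha/2>0 .
\]
\item[(b)] Suppose Assumptions \ref{a-model}--\ref{a-rate} hold and $t_+/(s\sqrt\ell)\to\infty$, with $t_+=o(\sqrt n)$ in case (B).
Then $I_{t_+}$ is honest, and $|I_{t_+}|=\{1+o_p(1)\}\,2z\sqrt{V_\beta(t_+)/n}$ uniformly over $\beta\in\cB(s)$.
\end{enumerate}
\end{theorem}

The two lengths have the same leading constant and differ only in the argument of $V$.
With $V=V_{\beta^0}$ and $m$ the maximizer at $t_+$, \eqref{V} and \eqref{kkt} give
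\[
1\le\frac{V(t_+)}{V(t_-)}\le\min\left\{\frac{t_+^2}{t_-^2},\ 1+\frac{\|m\|_1^2}{V(t_+)\,t_-^2}\right\}.
\]
By the first bound, the debiased lasso interval is always within a factor $t_+/t_-$ of the optimal length, and this factor may be any sequence of larger order than $\sqrt{\ell\log s}$.
By the second, it has the optimal constant whenever $\|m\|_1/\sqrt{V(t_+)}=o(s/\sqrt{\log s})$.
For comparison, an $s$-sparse $m$ has $\|m\|_1/\sqrt{V(t_+)}=O(\sqrt s)$ under Assumption \ref{a-comp}.

\begin{theorem}\label{thm-barrier}
(The square-root barrier on every design.)
Suppose Assumption \ref{a-model} holds, $s\to\infty$, $s\le n$, and $s\log^3n=o(n)$ in case (B).
Let $0<\gamma\le1$ and
\[
b_n=\frac{\sqrt\gamma\,s}{96\,n\sqrt{\log s}} .
\]
There is a set $\mathcal E$ of fewer than $(1+\gamma)n$ indices, depending only on $X$ and $\gamma$, such that the following hold for every sequence $j\notin\mathcal E$.
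\begin{enumerate}
\item[(a)] For any test of $\beta_j=0$ against $\beta_j=b_n$ within $\cB(s)$, the two maximal error probabilities sum to at least $1-o(1)$.
\item[(b)] Any honest interval for $\beta_j$ has $\sup_{\beta\in\cB(s)}P_\beta(|I|\ge b_n)\ge1-\alpha-o(1)$.
\item[(c)] Any estimator $\widehat\theta$ has $\sup_{\beta\in\cB(s)}P_\beta(|\widehat\theta-\beta_j|\ge b_n/2)\ge1/2-o(1)$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm-barrier} applies to matrices chosen by an experimenter and to $p$ proportional to $n$.
In case (G), with $p$ polynomial in $n$, its rate is sharp up to logarithms.
Indeed, if $\Sigma=X^TX/n$ has unit diagonal and off-diagonal entries at most $\mu$ in absolute value, then $|\delta_j|\le(\delta^T\Sigma\delta)^{1/2}+\mu\|\delta\|_1$, so $V(t)\le1+\mu^2t^2$ for $a=e_j$.
With high probability, a random sign matrix has $\mu=O(\sqrt{\ell/n})$ and satisfies Assumption \ref{a-comp} for $s\le cn/\ell$.

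In a linear model, least squares on an independently selected model that contains all signals needs no such bound on $s$.
A condition that guarantees this screening property therefore provides something that no condition on a wide design can provide.

\section{Examples}
\label{s:examples}

The two results of this section are proved in \ref{app5}.

\subsection{The debiased lasso after a single split}

\citet{vazquez2023} prove asymptotic normality for selected models of size $O(s_0)$, where $s_0$ is the number of signals.
In that range their estimator is asymptotically equivalent to the maximum likelihood estimator, although it is much less biased in their simulations.
Theorem \ref{thm-dl} reaches dimensions proportional to the sample size, where logistic maximum likelihood is known to be biased under Gaussian covariates \citep{sur2019}.

\begin{corollary}\label{cor-split}
Let the estimation subsample consist of $n$ independent copies of $(y,x)$, with $y$ given $x$ as in case (B) at a vector $\beta^0$ with support $S_0$ of size $s_0$.
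Suppose $\|x\|_\infty\le1$, $|x^T\beta^0|\le M$, the vector $x$ has bounded sub-Gaussian norm, the eigenvalues of $E(xx^T)$ are bounded away from zero, and $s_0\log^{3/2}n=o(\sqrt n)$.
There is a constant $c>0$ with the following property.
Let a model $\widehat S$ and a nonzero contrast $a$ on $\widehat S$ be chosen from an independent subsample, with $P(\widehat S\supseteq S_0,\ |\widehat S|\le cn)\to1$.
Compute the lasso $\widehat\beta$ of Section \ref{s:lasso} and the Hessian from the columns in $\widehat S$, taking $p=|\widehat S|$.
Then, in distribution,
\[
\frac{\sqrt n\,a^T\big(\widehat\beta-\Sigma_{\widehat\beta}^{-1}P_n\dot\rho_{\widehat\beta}-\beta^0_{\widehat S}\big)}{(a^T\Sigma_{\widehat\beta}^{-1}a)^{1/2}}\to N(0,1).
\]
\end{corollary}

\subsection{Both logarithms are needed}
\label{s:logs}

Two known problems sit at the two ends of the range in Theorem \ref{thm-length}.
One is estimation of a location under sparse mean shifts \citep{caijin2010,kotekal2025}.
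The other is estimation of the sum of a sparse vector \citep{collier2017}.

\begin{proposition}\label{prop-logs}
In case (G), both of the following designs satisfy Assumption \ref{a-comp} for large $n$.
Here $\mathrm{Id}$ is the $n\times n$ identity and $\mathbf 1$ is the vector of ones.
\begin{enumerate}
\item[(a)] Let $X=(\mathbf 1,\sqrt n\,\mathrm{Id})$, $a=e_1$ and $s=\lfloor n^{3/4}\rfloor$.
There is an honest interval whose length is $o(\sqrt{V(t)/n})$ whenever $t\sqrt{\log s}/s\to\infty$.
\item[(b)] Let $X=\sqrt n\,\mathrm{Id}$, $a=\mathbf 1$ and $s=\lfloor n^{1/3}\rfloor$.
At $\beta=0$, every honest interval has length at least $s\sqrt{\log(n)/(4n)}$ with probability at least $1-\alpha-o(1)$.
This is of larger order than $\sqrt{V(t)/n}$ whenever $t=o(s\sqrt\ell)$.
\end{enumerate}
\end{proposition}

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem 1: Simulating a dense drift by sparse jumps}
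\label{app1}

Under $P_\beta$, write $\xi_i=y_i-A'(x_i^T\beta)$.
In both cases $0<A''\le1$ and $\xi_i$ is sub-Gaussian with parameter one.
In case (B) we have $|\xi_i|\le1$, $A''\le1/4$ and $|A'''|\le E|\xi_i|^3\le A''$, so that
\begin{equation}\label{ratio}
e^{-|d|}\le A''(\vartheta+d)/A''(\vartheta)\le e^{|d|}.
\end{equation}
Let $d_W$ be the Wasserstein-1 distance.
A sum of independent centered variables $Y_i$ with total variance $\sigma^2$ is within $d_W$-distance $3\sum_iE|Y_i|^3/\sigma^2$ of $N(0,\sigma^2)$ \citep[Theorem 3.1]{cgs2011}.
Hence, in case (B),
\begin{equation}\label{be}
d_W\big(w^T\xi,\ N(0,\Var w^T\xi)\big)\le3\|w\|_\infty,\qquad w\in\R^n .
\end{equation}

Let $f(\beta)=E_\beta\psi$ be the power function of an arbitrary test.
It is smooth on $\R^p$, and $v^T\nabla f(\beta)=E_\beta\{\psi\,(Xv)^T\xi\}$ is at most $\|Xv\|_2$ in absolute value.
Put
\[
k=\lceil2\log_2s\rceil\le4\log s,\qquad T=\tfrac18\sqrt{k/n},\qquad \Lambda=k/T\le16\sqrt{n\log s}.
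\]
Lemma \ref{lem-diff} expresses a derivative of $f$ as a signed average of its values.
Lemma \ref{lem-path} uses this average as a change in the intensity of jumps.

\begin{lemma}\label{lem-diff}
There is an odd signed measure $\nu$ on $[-T,T]$, with total variation at most $\Lambda$ and $\int\tau\,\nu(d\tau)=1$, such that for every power function $f$, every $\beta$, and every $v$ with $\|v\|_1\le2$,
\[
\left|\int f(\beta+\tau v)\,\nu(d\tau)-v^T\nabla f(\beta)\right|\le\Lambda/s^2 .
\]
\end{lemma}

\begin{proof}
Bernstein's inequality states that $|Q'(0)|\le(k/T)\sup_{[-T,T]}|Q|$ for every polynomial $Q$ of degree at most $k$.
By the Hahn--Banach and Riesz representation theorems, some signed measure $\nu$ of total variation at most $\Lambda$ satisfies $\int Q\,d\nu=Q'(0)$ for all such $Q$.
Replacing $\nu$ by its odd part preserves both properties.

Let $\nu_0$ be the base measure of the family, and let $\mathcal M(\zeta)=\int e^{\zeta y}\nu_0(dy)$.
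This function is entire and equals $e^A$ on the real line.
The function $g(\tau)=f(\beta+\tau v)$ extends to complex arguments as
\[
g(\zeta)=\frac{\int\psi(y)\exp\{y^TX(\beta+\zeta v)\}\,\nu_0^{\otimes n}(dy)}{\prod_i\mathcal M(x_i^T\beta+\zeta x_i^Tv)} .
\]
The numerator is entire, with modulus at most $\prod_i\mathcal M(x_i^T\beta+x_i^Tv\,\mathrm{Re}\,\zeta)$.
The ratio $|\mathcal M(\vartheta+\mathrm i\omega)|/\mathcal M(\vartheta)$ is the modulus of a characteristic function.
It equals $e^{-\omega^2/2}$ in case (G).
In case (B) it is at least $1-\omega^2/8\ge e^{-\omega^2/2}$ for $|\omega|\le2$.

Now $4T\le1$ and $\|Xv\|_2\le2\sqrt n$, and $\|Xv\|_\infty\le2$ in case (B).
Thus $g$ is analytic on a neighborhood of the disc $|\zeta|\le4T$, and on the disc
\[
|g|\le\exp\{(4T)^2\|Xv\|_2^2/2\}\le e^{k/2}.
\]
By Cauchy's estimates, the Taylor polynomial $Q$ of $g$ of degree $k$ satisfies
\[
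\sup_{[-T,T]}|g-Q|\le e^{k/2}\sum_{r>k}4^{-r}\le2^{-k}\le s^{-2}.
\]
The claim follows because $\int Q\,d\nu=g'(0)$.
\end{proof}

\begin{lemma}\label{lem-path}
In the setting of Theorem \ref{thm-test} there are random vectors $h_u$, $0\le u\le1$, with $a^Th_u=u\,a^T\delta$ and $P(h_u\notin\cH)\le2/s$, that have the following property.
For every power function $f$, the function $F(u)=Ef(\beta^0+h_u)$ is continuously differentiable and
\begin{equation}\label{drift}
\left|F'(u)-E\,\delta^T\nabla f(\beta^0+h_u)\right|\le1/s .
\end{equation}
In case (B) with $\eta\le1$, we also have $E\exp\|Xh_u\|_\infty\le e^\eta$.
\end{lemma}

\begin{proof}
Choose $j^*$ with $|a_{j^*}|=\|a\|_\infty$, and put
\[
v_j=e_j-(a_j/a_{j^*})e_{j^*},\qquad d=\delta-\sum_{j\notin S}\delta_jv_j .
\]
Then $\|v_j\|_1\le2$, $a^Tv_j=0$ and $a^Td=a^T\delta$, and $d$ is supported in $S\cup\{j^*\}$.
On $S^c\times[-T,T]$ define
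\[
\mu_u(\{j\}\times d\tau)=|\delta_j|\,|\nu|(d\tau)+u\,\delta_j\,\nu(d\tau).
\]
This is a nonnegative measure.
Because $\nu$ is odd, its total mass $\bar\mu$ does not depend on $u$, and \eqref{radius} gives $\bar\mu\le\|\delta_{S^c}\|_1\Lambda\le s/3$.
Let $(J_r,\tau_r)_{r\le N}$ be a Poisson process with intensity $\mu_u$, and set
\[
h_u=ud+\sum_{r\le N}\tau_rv_{J_r}.
\]
Then $a^Th_u=u\,a^T\delta$, and $h_u$ has at most $N+1$ nonzero entries outside $S$.
By Chebyshev's inequality $P(N\ge s)\le1/s$.
Since $|\nu|$ is even and $\int\tau\,d\nu=1$, we have $Eh_u=u\delta$.

In case (B), each $Z_i=x_i^T(h_u-u\delta)$ is a centered compound Poisson variable whose jumps are bounded by $2T\le b:=\frac12\sqrt{\log(n)/n}$.
Take $\theta=1/(b\sqrt s)$.
The inequality $e^x-1-x\le x^2$ for $|x|\le1$ gives $\log Ee^{\pm\theta Z_i}\le\bar\mu\theta^2b^2\le1/3$.
Hence $Ee^{\theta\|Z\|_\infty}\le3n\le n^2$.
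Note that $\eta-\|X\delta\|_\infty=4\log(n)/\theta$.
Markov's inequality therefore gives $P(\|Xh_u\|_\infty>\eta)\le n^{-2}\le1/s$.
If $\eta\le1$, then $\theta\ge1$, and Jensen's inequality gives $Ee^{\|Z\|_\infty}\le n^{2/\theta}$.
This proves all the assertions other than \eqref{drift}.

For \eqref{drift}, write
\[
F(u)=e^{-\bar\mu}\sum_{N\ge0}\frac1{N!}\int f\Big(\beta^0+ud+\sum_{r\le N}\tau_rv_{j_r}\Big)\,d\mu_u^{\otimes N}.
\]
The functions $f$ and $d^T\nabla f$ are bounded and continuous, and $\mu_u$ is affine in $u$.
The series of derivatives thus converges uniformly, and we may differentiate term by term.
Differentiating the product measure gives $N$ equal terms, and shifting the index $N$ yields
\[
F'(u)=E\Big\{d^T\nabla f(\beta^0+h_u)+\sum_{j\notin S}\delta_j\int f(\beta^0+h_u+\tau v_j)\,\nu(d\tau)\Big\}.
\]
By Lemma \ref{lem-diff}, replacing each integral by $v_j^T\nabla f(\beta^0+h_u)$ changes this by at most $\|\delta_{S^c}\|_1\Lambda/s^2\le1/s$.
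Finally, $d+\sum_{j\notin S}\delta_jv_j=\delta$.
\end{proof}

We can now prove Theorem \ref{thm-test}.
Write $D^2=n\delta^T\Sigma_{\beta^0}\delta$.
We may assume that $D<z_{\alpha_0}+z_{\alpha_1}$ and that $1/s+\eta$ is below a small constant depending on $\alpha_0,\alpha_1$, since otherwise the claim is trivial.
In particular we may assume $\eta\le1$ and $\alpha_0+2/s<1-\alpha_1-2/s$.
Lemma \ref{lem-path} gives
\[
F(0)\le\alpha_0+2/s,\qquad F(1)\ge1-\alpha_1-2/s .
\]

Under $P_{\beta^0+h}$, let $U=(X\delta)^T\xi$ be the score in direction $\delta$, and let $R(h)=d_W(U,N(0,D^2))$.
In case (G), $R=0$.
In case (B), \eqref{ratio} and \eqref{be} give
\[
R(h)\le3\|X\delta\|_\infty+D(e^{\|Xh\|_\infty}-1),
\]
so that $ER(h_u)\le C\eta$.

For every real $q$ we have $\psi U\le Dq\,\psi+(U-Dq)_+$.
The positive part is Lipschitz with constant one, so
\[
\delta^T\nabla f(\beta^0+h)\le Dq\,f(\beta^0+h)+D\{\varphi(q)-q\Phi(-q)\}+R(h).
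\]
When $0<F(u)<1$, choose $q=-\Phi^{-1}(F(u))$ and average over $h=h_u$.
The two terms proportional to $q$ cancel, and \eqref{drift} gives
\begin{equation}\label{ode}
F'(u)\le D\,\varphi\{\Phi^{-1}(F(u))\}+C(1/s+\eta).
\end{equation}
By continuity there is a subinterval of $[0,1]$ on which $F$ starts at $\alpha_0+2/s$, ends at $1-\alpha_1-2/s$, and stays between these values.
On it $\varphi\{\Phi^{-1}(F)\}$ is bounded below, so \eqref{ode} gives $\{\Phi^{-1}(F)\}'\le D+C(1/s+\eta)$.
Integrating over the subinterval shows that $z_{\alpha_0}+z_{\alpha_1}-C/s\le D+C(1/s+\eta)$. \qed

\section{Proof of Theorem 2: Validity of the debiased lasso}
\label{app2}

The first lemma is the standard lasso bound \citep[see][]{huang2012} combined with \eqref{maurey}.

\begin{lemma}\label{lem-lasso}
Suppose Assumptions \ref{a-model} and \ref{a-comp} hold, and $s\sqrt{\ell/n}\to0$ in case (B).
There is a constant $C_0$ such that, uniformly over $\beta\in\cB(s)$, with probability tending to one $\tb$ lies in
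\[
\mathcal N=\left\{b:\ \|b\|_0\le C_0s,\ \ \|b-\beta\|_1\le C_0s\sqrt{\ell/n},\ \ \|X(b-\beta)\|_2^2\le C_0s\ell\right\}.
\]
The last two bounds also hold for $\widehat\beta$.
\end{lemma}

\begin{proof}
The event $\|X^T\xi/n\|_\infty\le\lambda/2$ has probability at least $1-2pe^{-2\ell}$.
On this event let $\Delta=\widehat\beta-\beta$, and let $S_0$ be the support of $\beta$.
The optimality condition for the lasso gives
\[
0\le\Delta^T(P_n\dot\rho_{\widehat\beta}-P_n\dot\rho_\beta)\le\tfrac32\lambda\|\Delta_{S_0}\|_1-\tfrac12\lambda\|\Delta_{S_0^c}\|_1 ,
\]
so Assumption \ref{a-comp} applies to $\Delta$.
In case (G) the middle expression is $\|X\Delta\|_2^2/n$.
In case (B), \eqref{ratio} implies $d\{A'(\vartheta+d)-A'(\vartheta)\}\ge A''(\vartheta)d^2/(1+|d|)$, so the middle expression is at least $c\|X\Delta\|_2^2/\{n(1+\|\Delta\|_1)\}$.
We obtain $\|\Delta\|_1\le Cs\lambda$ in case (G), and $\|\Delta\|_1/(1+\|\Delta\|_1)\le Cs\lambda\to0$ in case (B).
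In both cases, for large $n$, $\|\Delta\|_1\le Cs\lambda$ and $\|X\Delta\|_2^2\le Cns\lambda^2$.
Finally $\|g\|_1\le\|\widehat\beta_{S_0^c}\|_1\le\|\Delta\|_1$, so \eqref{maurey} transfers these bounds to $\tb$, which has at most $2s$ nonzero entries.
\end{proof}

Write $w_b=Xm_b$, and let $\circ$ denote the entrywise product.
The next lemma shows that $w_b$ depends stably on $b$, even when $\Sigma_b$ is singular.

\begin{lemma}\label{lem-stable}
The vector $w_b$ does not depend on the choice of maximizer $m_b$.
In case (B), if $\|Xb\|_\infty$ and $\|Xb'\|_\infty$ are at most $M+1$, then
\[
\|w_b-w_{b'}\|_2\le C\|w_{b'}\circ X(b-b')\|_2 ,
\]
where $C$ depends only on $A$ and $M$.
\end{lemma}

\begin{proof}
The subdifferential of the convex function $\|\cdot\|_1^2/t^2$ is monotone.
The optimality conditions therefore give $(m_b-m_{b'})^T(\Sigma_bm_b-\Sigma_{b'}m_{b'})\le0$, which rearranges to
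\[
(w_b-w_{b'})^TW_b(w_b-w_{b'})\le(w_b-w_{b'})^T(W_{b'}-W_b)w_{b'} .
\]
Taking $b=b'$ proves uniqueness.
For the bound, use the Cauchy--Schwarz inequality, $|A'''|\le1$, and the positive lower bound for $A''$ on $[-M-1,M+1]$.
\end{proof}

We now prove Theorem \ref{thm-dl}.
The only property of $\tb$ that we use is that it lies in $\mathcal N$ with probability tending to one, and we work on that event.
Put $V=V_\beta(t)$, $\widetilde V=V_{\tb}(t)$ and $\Delta=\tb-\beta$.
From \eqref{dl},
\begin{equation}\label{decomp}
\sqrt n(\widehat\theta_t-a^T\beta)=\frac{w_\beta^T\xi}{\sqrt n}
+\sqrt n\,(a-\Sigma_{\tb}m_{\tb})^T\Delta
+\frac{(w_{\tb}-w_\beta)^T\xi}{\sqrt n}+\frac{w_{\tb}^Tr}{\sqrt n},
\end{equation}
where $r_i=A'(x_i^T\beta)-A'(x_i^T\tb)+A''(x_i^T\tb)x_i^T\Delta$.
In case (G), $\widetilde V=V$ and the last two terms vanish.
In case (B), \eqref{V} and \eqref{ratio} give $|\log(\widetilde V/V)|\le\|X\Delta\|_\infty\le\|\Delta\|_1\to0$.
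In both cases \eqref{kkt} bounds the second term by $C(s\sqrt\ell/t)\sqrt V=o(\sqrt V)$.

Consider the last two terms in case (B), and put $\bar\kappa=\min\{\kappa_\beta,\sqrt{s/n}\}$.
For large $n$, Lemma \ref{lem-stable} applies to all points of $\mathcal N\cup\{\beta\}$.
By \eqref{kkt}, $\|w_\beta\|_2\le C\sqrt{nV}$.
For $b\in\mathcal N$ we may bound $\|w_\beta\circ X(b-\beta)\|_2$ by either $\|w_\beta\|_\infty\|X(b-\beta)\|_2$ or $\|w_\beta\|_2\|b-\beta\|_1$.
Thus
\begin{equation}\label{wdiff}
\|w_b-w_\beta\|_2+\|w_\beta\circ X(b-\beta)\|_2\le C\bar\kappa\sqrt{s\ell}\,\sqrt{nV},\qquad b\in\mathcal N .
\end{equation}
Since $|r_i|\le(x_i^T\Delta)^2$ and $\|X\Delta\|_\infty\le1$,
\[
|w_{\tb}^Tr|\le\big(\|w_\beta\circ X\Delta\|_2+\|w_{\tb}-w_\beta\|_2\big)\|X\Delta\|_2\le C\bar\kappa\,s\ell\sqrt{nV}.
\]

For the third term, take a $1/n$-net of $\mathcal N$ in the $\ell_1$ norm, consisting of points of $\mathcal N$.
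Counting supports and using the volume bound on each support shows that $e^{Cs\ell}$ points suffice.
Each $w_{b'}$ with $b'$ in the net is nonrandom.
By \eqref{wdiff}, Hoeffding's inequality and a union bound, with probability tending to one,
\[
|(w_{b'}-w_\beta)^T\xi|\le C\bar\kappa\,s\ell\sqrt{nV}\quad\text{for every $b'$ in the net.}
\]
If $b'$ is the net point nearest to $\tb$, then Lemma \ref{lem-stable} and $\|\xi\|_2\le\sqrt n$ give
\[
|(w_{\tb}-w_{b'})^T\xi|\le C\|w_{b'}\|_2/\sqrt n\le C\sqrt V .
\]
By \eqref{cond}, the last two terms of \eqref{decomp} are therefore $o_p(\sqrt V)$.

It follows that the studentized estimator equals $w_\beta^T\xi/\sqrt{nV}+o_p(1)$.
The leading term has variance $m_\beta^T\Sigma_\beta m_\beta/V\le1$, with equality when $t=\infty$.
It is normal in case (G).
In case (B), \eqref{be} places it within distance $3\kappa_\beta\to0$ of a centered normal law with that variance.
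This proves the coverage and normality statements.

For the last statement, \eqref{kkt} gives $\|w_\beta\|_\infty\le\|m_\beta\|_1\le t\sqrt V$ in case (B).
Hence $\kappa_\beta\le t/\sqrt n\to0$, while $s\ell\bar\kappa\le s^{3/2}\ell/\sqrt n\to0$ and $s\sqrt{\ell/n}\to0$. \qed

\section{Proof of Theorem 3: The shortest honest interval}
\label{app3}

Part (b) follows from Theorem \ref{thm-dl}, which holds along every sequence in $\cB(s)$.

For part (a), let $V=V_{\beta^0}(t_-)$ with maximizer $m$, and put
\[
\delta=(1-\varepsilon)\,2z\,m/\sqrt{nV},\qquad L=(1-\varepsilon)\,2z\sqrt{V/n}.
\]
By \eqref{kkt},
\[
a^T\delta=L,\qquad (n\delta^T\Sigma_{\beta^0}\delta)^{1/2}\le(1-\varepsilon)2z,\qquad
\|\delta\|_1\le\frac{2zt_-}{\sqrt n}=\frac{s}{150\sqrt{n\log s}} .
\]
Thus Theorem \ref{thm-test} applies with $S=\emptyset$ and with $\lfloor s/2\rfloor\ge s/3$ in place of $s$.
In case (B), $s\le\sqrt n$ gives $\|X\delta\|_\infty\le\|\delta\|_1\to0$, and hence $\eta\to0$.
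It follows that $\beta^0+\cH\subseteq\cB(s)$ for large $n$.
Moreover $|\log\{V_\beta(t)/V_{\beta^0}(t)\}|\le\eta$ on this set, for all $t$.

Let $\pi_n=\sup_{h\in\cH}P_{\beta^0+h}(|I|\ge L)$, and consider the test $\psi=1\{\widehat L>a^T\beta^0\}$.
When $a^Th=0$, it rejects with probability at most $\alpha/2+o(1)$.
When $a^Th=L$, acceptance implies that $\widehat U<a^T(\beta^0+h)$ or $|I|\ge L$, so it accepts with probability at most $\alpha/2+\pi_n+o(1)$.

Suppose that $\pi_n\to\pi<\Phi\{(2\varepsilon-1)z\}-\alpha/2$ along a subsequence.
Then $z_{\alpha/2+\pi}>(1-2\varepsilon)z$.
We can therefore fix $\alpha_0>\alpha/2$ and $\alpha_1>\alpha/2+\pi$ with $z_{\alpha_0}+z_{\alpha_1}>(1-\varepsilon)2z$.
This contradicts Theorem \ref{thm-test} for large $n$.
To finish, choose $\beta\in\beta^0+\cH$ that attains $\pi_n$ to within $1/n$. \qed

\section{Proof of Theorem 4: The square-root barrier}
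\label{app4}

Let $\mathcal E$ be the set of indices $j$ for which no vector $v$ satisfies
\begin{equation}\label{null}
Xv=0,\qquad v_j=1,\qquad \|v\|_1\le2\sqrt{n/\gamma}.
\end{equation}
Suppose that $|\mathcal E|\ge(1+\gamma)n$, and choose $J\subseteq\mathcal E$ with $|J|=\lceil(1+\gamma)n\rceil\le2n$.
Let $\Pi$ be the orthogonal projection onto the null vectors of $X$ that are supported in $J$.
Its trace is at least $|J|-n\ge\gamma n$, so $\Pi_{jj}\ge\gamma/2$ for some $j\in J$.
The vector $v=\Pi e_j/\Pi_{jj}$ has $Xv=0$, $v_j=1$ and $\|v\|_2^2=1/\Pi_{jj}\le2/\gamma$.
Hence $\|v\|_1\le\sqrt{2n}\,\|v\|_2\le2\sqrt{n/\gamma}$, which contradicts $j\in\mathcal E$.
So $|\mathcal E|<(1+\gamma)n$.

For $j\notin\mathcal E$, take $v$ from \eqref{null}.
Then $\delta=b_nv$ satisfies \eqref{radius} with $S=\emptyset$, and $X\delta=0$.
Apply Theorem \ref{thm-test} with $\beta^0=0$ and $a=e_j$.
Here $\eta\to0$, so $\cH\subseteq\cB(s)$ for large $n$.
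If (a) failed along a subsequence, the two errors would be bounded, along a further subsequence, by fixed $\alpha_0,\alpha_1>0$ with $\alpha_0+\alpha_1<1$.
Then $z_{\alpha_0}+z_{\alpha_1}>0$, whereas Theorem \ref{thm-test} gives $0\ge z_{\alpha_0}+z_{\alpha_1}-o(1)$.
This proves (a).

For (b), apply (a) to the test $1\{\widehat L>0\}$, whose errors sum to at most $\alpha+\sup_\beta P_\beta(|I|\ge b_n)+o(1)$.
For (c), apply it to the test $1\{\widehat\theta\ge b_n/2\}$. \qed

\section{Proofs for the examples}
\label{app5}

\begin{proof}[Proof of Corollary \ref{cor-split}]
Condition on a selection subsample for which $\widehat S\supseteq S_0$ and $|\widehat S|\le cn$.
Let $X$ contain only the columns in $\widehat S$, put $s=\max(s_0,1)$, and normalize $\|a\|_2=1$.
We check the conditions of Theorem \ref{thm-dl} with $t=\infty$.

For $n$ independent isotropic sub-Gaussian rows in dimension $p$, all singular values lie within $C\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-c'x^2}$ \citep[Theorem 5.39]{vershynin2012}.
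Take $c$ small and use a union bound.
With probability tending to one, the eigenvalues of $X^TX/n$, and of the $n$ matrices obtained by deleting one row of $X$, are then bounded above and away from zero.
This gives Assumption \ref{a-comp}.
The same bounds hold for $\Sigma=\Sigma_{\beta^0}$ and its leave-one-out versions $\Sigma_{-i}$, because $A''(x_i^T\beta^0)$ is bounded above and away from zero.

The Sherman--Morrison formula gives $|x_i^T\Sigma^{-1}a|\le|x_i^T\Sigma_{-i}^{-1}a|$.
Since $x_i$ is sub-Gaussian and independent of $\Sigma_{-i}$, the maximum over $i$ is at most $C\sqrt{\log n}$ with probability tending to one.
Thus $\kappa_{\beta^0}\le C\sqrt{\log(n)/n}$, and \eqref{cond} follows from $\ell\le2\log n$.

It remains to show that $\widehat\beta$ itself lies in $\mathcal N$, for a larger $C_0$.
On the event used in Lemma \ref{lem-lasso}, each nonzero coordinate $j$ of $\widehat\beta$ satisfies $|(P_n\dot\rho_{\widehat\beta}-P_n\dot\rho_{\beta^0})_j|\ge\lambda/2$.
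Summing squares gives
\[
\|\widehat\beta\|_0\,\lambda^2/4\le C\|X(\widehat\beta-\beta^0_{\widehat S})\|_2^2/n\le Cs\lambda^2 .
\]
The proof of Theorem \ref{thm-dl} therefore applies with $\widehat\beta$ as the initial value, along every sequence of designs that satisfies the bounds above.
Averaging over the design and the selection subsample completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-logs}]
Vectors in the cone of Assumption \ref{a-comp} satisfy $\|\Delta\|_1\le4\sqrt s\,\|\Delta\|_2$.
The assumption is thus immediate in (b).
In (a) it follows from $\|X\Delta\|_2^2/n\ge(1-8\sqrt{s/n})\|\Delta\|_2^2$ on the cone.

(a) The null vector $\delta=(1,-\mathbf 1^T/\sqrt n)^T$ shows that $\sqrt{V(t)/n}\ge t/(2n)$.
All but at most $s$ responses have mean $\beta_1$.
Put $\omega=\frac12\sqrt{\log n}$ and $Z=e^{\omega^2/2}n^{-1}\sum_re^{\mathrm i\omega y_r}$.
Then
\[
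|EZ-e^{\mathrm i\omega\beta_1}|\le2s/n,\qquad E|Z-EZ|^2\le n^{-3/4}=o(s^2/n^2).
\]
The sample median is within $O_p(s/n)=o_p(1/\omega)$ of $\beta_1$.
Let $\widehat\theta$ be the solution of $\omega\widehat\theta=\arg Z\pmod{2\pi}$ that is nearest to the median.
Uniformly over $\cB(s)$, with probability tending to one, $|\widehat\theta-\beta_1|\le5s/(n\omega)$.
This gives an honest interval of length $20s/(n\sqrt{\log n})$, which is $o(t/n)$.

(b) Here $V(t)\le t^2$, because $|a^T\delta|\le\|\delta\|_1$.
With $\omega$ as above, give the value $\omega/\sqrt n$ to a uniformly chosen set of $s$ coefficients.
Let $H$ be the size of the intersection of two independent such sets.
The chi-square divergence of the resulting mixture from $P_0$ is $Ee^{\omega^2H}-1$.
The hypergeometric moment generating function is bounded by the binomial one, so this divergence is at most
\[
(1+se^{\omega^2}/n)^s-1\le\exp(n^{-1/12})-1\to0 .
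\]
Under $P_0$, an honest interval therefore satisfies both $\widehat L\le0$ and $\widehat U\ge s\omega/\sqrt n$ with probability at least $1-\alpha-o(1)$.
\end{proof}

\end{document}
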